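# Target Defense against Sequential Intruders: A Short Proof of Undetected Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the target defense game of Pourghorban, Dorothy, Shishika, Von Moll and Maity. Its main result says when the defender can reach the engagement surface unseen: its angular separation from the intruder must not exceed an explicit angle. We give a short, self-contained proof under the original hypotheses, namely two parameter inequalities, a bound on the defender's initial radius, and an engagement point that maximizes the angle. Two exchanges locate the maximizer without computing it, and a path with at most two straight legs reaches it. When the maximal angle equals $\pi$, a tie must be broken: the head-on point always works, whereas another maximizer can fail. We then recover the finite and asymptotic capture percentages of the original strategies.

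## I. Introduction

Target guarding goes back to Isaacs [2], who used the Apollonius circle to describe where a slower agent can arrive first. Dorothy et al. [3] showed that the faster agent can force capture arbitrarily close to the enclosed disk. If the intruder has a limited sensing range, the defender can also choose where to reveal itself. This was studied for one intruder in [4] and for a sequence of intruders in [1]. Later work treats periodic arrivals [5], conical environments [6] and Dubins dynamics [7].

The analysis in [1] rests on a necessary and sufficient condition for reaching the *engagement surface* undetected [1, Theorems 1 and 2]. Necessity is a distance computation. Sufficiency is the difficult half, because the defender must avoid a moving disk and its destination is defined only through an optimization. The arXiv version of [1] omits both proofs. The sufficiency statement reappears in [6, Lemma 2]. We have not examined any argument accompanying it there, and so make no direct comparison with it.

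This paper contains: (i) a complete proof of both halves, which uses no lemma of [1], no first-order optimality condition and no closest-approach computation; (ii) an example showing that the choice of engagement point matters, including when the maximal angle is $\pi$; and (iii) the resulting capture percentages in closed form. The model, engagement surface and strategies are from [1], and the two-state recursion in (iii) appears in [7]. We do not address whether these strategies form an equilibrium of the repeated game.

Section II sets up the problem, and Section III proves the main result. Sections IV and V derive the capture percentages. Section VI gives the example, and Section VII concludes.

*Notation:* Vectors are bold, with coordinates $\mathbf x=(x_1,x_2)$, and $\hat{\mathbf u}(\theta)=(\cos\theta,\sin\theta)$.

## II. Problem Formulation

The target is the disk of radius $r_T>0$ about the origin. Intruders appear one at a time, independently and uniformly on the circle of radius $R=r_T+\rho_T$. Each appears when its predecessor is captured or breaches the target. The defender has speed at most $1$, and the intruder has speed at most $\nu\in(0,1)$. The defender sees the intruder from its arrival, whereas the intruder sees only to distance $\rho_A>0$. We rescale length and time so that $\rho_A=1$.

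### A. Parametric Assumptions

Put $\alpha=(1-\nu^2)^{-1}$, $\gamma=\nu\alpha$ and $\beta=\nu\gamma$, so that
$$\alpha=1+\beta,\qquad \alpha-\gamma=\frac1{1+\nu},\qquad \frac\alpha\nu=\frac1\nu+\gamma .$$
Throughout, we assume condition (2) of [1], which reads
$$\rho_T\ge 1+2\gamma,\qquad \rho_T\ge \nu(r_T+2\gamma). \tag{1}$$

### B. Apollonius Circle and Game Phases

For an intruder at $\mathbf x_A$ and a defender at $\mathbf x_D$, the Apollonius circle is the locus $\|\mathbf x-\mathbf x_A\|=\nu\|\mathbf x-\mathbf x_D\|$. Squaring shows that its center is $\alpha\mathbf x_A-\beta\mathbf x_D$ and its radius is $\gamma\|\mathbf x_A-\mathbf x_D\|$.

Until it sees the defender, the intruder heads for the origin at full speed. This is the *partial information phase*, and detection starts the *full information phase*. After a rotation and a reflection, the intruder's radial motion and the defender's starting point are
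$$\mathbf x_A(t)=(R-\nu t,\,0),\qquad \mathbf d=r\hat{\mathbf u}(\theta_D),\quad \theta_D\in[0,\pi].$$

## III. Partial Information Phase

### A. Engagement Surface

At detection, write
$$\mathbf x_A=(a,0),\qquad \mathbf x_D-\mathbf x_A=\hat{\mathbf u}(\theta_{\rm eng})=(-s,y).$$
We take $y=\sqrt{1-s^2}\ge0$, since the mirror point below the axis is never closer to $\mathbf d$. The value $s=1$ is a head-on engagement, and $s<0$ places the defender behind the intruder.

The *engagement surface* consists of the configurations whose Apollonius circle is externally tangent to the target:
$$(a+\beta s)^2+\beta^2y^2=(r_T+\gamma)^2. \tag{2}$$
Since $r_T+\gamma>\beta$, this equation has one positive and one negative root $a$. The surface is therefore parametrized by $s\in[-1,1]$, with intruder radius, engagement time and engagement point
$$a(s)=\sqrt{(r_T+\gamma)^2-\beta^2y^2}-\beta s,\qquad \tau(s)=\frac{R-a(s)}\nu,\qquad \mathbf e(s)=(a(s)-s,\;y). \tag{3}$$
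The square root has the form $\sqrt{c+\beta^2s^2}$ with $c>0$, so $a$ is strictly decreasing. Hence $\tau$ is strictly increasing and $e_1$ is strictly decreasing. Evaluating at $s=\pm1$ and using (1) gives $r_T<a(s)<R$.

**Definition 1.** A point $\mathbf d$ is *in range* of $s$ if $\|\mathbf d-\mathbf e(s)\|\le\tau(s)$, and *strictly in range* if the inequality is strict. The defender *reaches $s$ undetected* if it has an admissible path from $\mathbf d$ with $\mathbf x_D(\tau(s))=\mathbf e(s)$ and
$$\|\mathbf x_D(t)-\mathbf x_A(t)\|>1\qquad\text{for }0<t<\tau(s).\qquad\triangle$$

The instant $t=0$ is excluded because, as in [1], the full information phase requires $\|\mathbf x_A\|<R$.

### B. Reachability of the Engagement Surface

Write $\mathbf e(s)=r_{\rm eng}\hat{\mathbf u}(\phi_{\rm eng})$ with $\phi_{\rm eng}\in[0,\pi]$. The angle of [1], capped at the largest possible separation, is
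$$\theta_{\max}(s,r)=\min\{\pi,\ \cos^{-1}\kappa+\phi_{\rm eng}\},\qquad \kappa=\frac{r_{\rm eng}^2+r^2-\tau^2}{2r_{\rm eng}r}. \tag{4}$$
We read $\cos^{-1}\kappa$ as $\pi$ if $\kappa<-1$, and leave $\theta_{\max}$ undefined if $\kappa>1$. If $r_{\rm eng}r=0$, either every angle is in range or none is, and $\theta_{\max}$ is accordingly $\pi$ or undefined.

**Theorem 1 (Necessary).** The angle $\theta_{\max}(s,r)$ is the largest $\theta_D\in[0,\pi]$ for which $r\hat{\mathbf u}(\theta_D)$ is in range of $s$, and it is undefined if there is none. In particular, reaching $s$ undetected requires $\theta_D\le\theta_{\max}(s,r)$. $\triangle$

*Proof.* We may assume $r_{\rm eng}r>0$. By the law of cosines, being in range means $\cos(\theta_D-\phi_{\rm eng})\ge\kappa$. This is impossible for $\kappa>1$, and otherwise says $|\theta_D-\phi_{\rm eng}|\le\cos^{-1}\kappa$. A defender that reaches $s$ must start in range, because its speed is at most $1$. ∎

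The same computation applies to any center and radius, which gives the following.

**Corollary 1.** If a closed disk is centered in the closed upper half-plane, then the angles $\theta\in[0,\pi]$ for which it contains $r\hat{\mathbf u}(\theta)$ form an interval. $\triangle$

Sufficiency needs two lemmas. The first says that the defender wastes time by engaging behind the intruder, or farther from the axis than it started.

**Lemma 1 (Exchange).** Let $\mathbf d$ be in range of $s$, with $d_1\le R-1$ and $d_2\ge0$.

(a) If $s<0$, then $\mathbf d$ is strictly in range of $-s$.

(b) If $y>d_2$, then $\mathbf d$ is strictly in range of $s'=\sqrt{1-d_2^2}$. $\triangle$

*Proof.* (a) Put $h=-2\alpha s>0$. By (3), replacing $s$ by $-s$ keeps $y$, adds $\nu h$ to $\tau$ and subtracts $h$ from $e_1$. Since $\nu\tau+e_1=R-s$ and $(1-\nu^2)h=-2s$, the quantity $\tau^2-\|\mathbf d-\mathbf e\|^2$ increases by
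$$2h(\nu\tau+e_1-d_1)-(1-\nu^2)h^2=2h(R-d_1)>0 .$$

(b) Put $\mathbf e'=\mathbf e(s')$ and $\tau'=\tau(s')$. Then $e_2'=d_2$. Since $s'>s$,
$$e_1'-d_1<e_1-d_1\le\tau<\tau',$$
while $d_1-e_1'\le (R-1)-(R-\nu\tau'-s')\le\nu\tau'<\tau'$. ∎

For $s\ge0$, define a waypoint $\mathbf m$ and a time $T$ by
$$\ell=\frac{1-s}{1+\nu},\qquad \mathbf m=\mathbf e-(\ell,0),\qquad T=\tau-\ell .$$
A defender that is at $\mathbf m$ at time $T$ can run horizontally to $\mathbf e$ and arrive at time $\tau$. The length $\ell$ is chosen so that
$$\mathbf m=(R-1-\nu T,\;y)=\mathbf x_A(T)+(-1,y). \tag{5}$$

**Lemma 2 (Waypoint).** If $s\ge0$ and $y\le r\le R-1$, then $T>0$ and $\|(r,0)-\mathbf m\|\le T$. $\triangle$

*Proof.* From $a\le r_T+\gamma-\beta s$ we get
$$\tau\ge\rho_T/\nu-\alpha+\gamma s,\qquad e_1\le r_T+\gamma-\alpha s.$$
Since $\ell=(\alpha-\gamma)(1-s)$, the two assumptions in (1) give, respectively,
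$$T\ge\frac1\nu+\gamma+\alpha s,\qquad m_1-T=e_1-\tau\le(\alpha+\gamma)(1-s)-2\gamma\le\ell . \tag{6}$$
Put $\delta=\nu y/(1+\nu)<1$. As $1-s\le y$, we have $\ell\le y-\delta\le r-\delta$, and so $m_1-r\le T-\delta$. In the other direction, (5) gives $r-m_1\le\nu T\le T-\delta$, because
$$(1-\nu)T\ge\frac{(1-\nu)\alpha}{\nu}=\frac1{\nu(1+\nu)}\ge\delta .$$
Thus $|m_1-r|\le T-\delta$. Finally, $T\ge1/\nu+\nu\ge2$ gives $2T-\delta\ge1+1/\nu$. Therefore
$$T^2-(m_1-r)^2\ \ge\ \delta(2T-\delta)\ \ge\ \delta(1+1/\nu)=y\ \ge\ y^2 .\qquad∎$$

Fix $0\le r\le R-1$. Lemma 2 with $s=1$ puts $(r,0)$ in range of $s=1$. The pairs $(\theta_D,s)$ that are in range thus form a nonempty compact set, so the maximum
$$\Theta(r)=\max_s\theta_{\max}(s,r)$$
is attained. If $\Theta(r)=\pi$, then $s=1$ is a maximizer. Indeed, $(-r,0)$ is in range of some $s$, and we may apply Lemma 1(a) if $s=-1$, or Lemma 1(b) if $|s|<1$.

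As in [1], sufficiency is asserted for the maximizing engagement point. In the original units, the bound on $r$ is $r\le r_T+\rho_T-\rho_A$.

**Theorem 2 (Sufficient).** Assume (1) and $0\le r\le R-1$. Let $s$ be any maximizer of $\theta_{\max}(\cdot,r)$ if $\Theta(r)<\pi$, and the maximizer $s=1$ if $\Theta(r)=\pi$. Then a defender starting at $r\hat{\mathbf u}(\theta_D)$ with $0\le\theta_D\le\theta_{\max}(s,r)$ reaches $s$ undetected. $\triangle$

*Proof.* The point $\mathbf d^*=r\hat{\mathbf u}(\Theta)$ is in range of $s$. We claim that
$$s\ge0\qquad\text{and}\qquad y\le d_2^* . \tag{7}$$
This is clear if $\Theta=\pi$. If $\Theta<\pi$ and (7) failed, Lemma 1 would put $\mathbf d^*$ strictly in range of some engagement point. A slightly larger angle would then be in range too, contradicting maximality.

By (7), Lemma 2 applies, so $\|(r,0)-\mathbf e\|\le T+\ell=\tau$. By Corollary 1, the whole arc from $(r,0)$ to $\mathbf d^*$ is in range of $s$. Let $\mathbf d$ lie on this arc and put $\mathbf z(t)=\mathbf x_D(t)-\mathbf x_A(t)$. Then $z_1(0)\le-1$ and $z_2(0)=d_2$.

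*Case 1: $d_2\ge y$.* Move at constant velocity to $\mathbf e$, arriving at time $\tau$. Then $\mathbf z$ moves along a segment in the quadrant $\{z_1\le-s,\ z_2\ge y\}$, ending at its corner $(-s,y)$. Since $s,y\ge0$, every other point of the quadrant has norm greater than $1$.

This settles the case unless $\mathbf z$ starts at the corner, which forces $s=1$ and $\mathbf d=(R-1,0)$. In that event, run to $\mathbf e$ at full speed and wait. The gap first grows, and it returns to $1$ only at time $\tau$.

*Case 2: $d_2<y$.* By (7), the arc from $\mathbf d$ to $\mathbf d^*$ contains a point $\mathbf b$ with $b_2=y$. Since $\mathbf b$ is in range, $m_1-b_1\le\tau-\ell=T$. By (5), $b_1-m_1\le\nu T$. Thus $\mathbf b$ lies within $T$ of $\mathbf m$. So does $(r,0)$ by Lemma 2, and hence so does $\mathbf d$ by Corollary 1.

Move at constant velocity to $\mathbf m$, arriving at time $T$, and then at full speed to $\mathbf e$. By (5), for $0<t\le T$ we have $z_1\le-1$ and $z_2>0$. For $T\le t<\tau$ we have $z_1<-s\le0$ and $z_2=y$. On both legs $\|\mathbf z\|>1$. ∎

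**Remark 1.** In [1], $\phi_{\rm eng}$ is written as $\sin^{-1}(y/r_{\rm eng})$. This agrees with the polar angle whenever $0<r\le R-1$ and $|\kappa|\le1$. To see this, suppose $e_1<0$. Then $0<a<s$, so $r_{\rm eng}^2=1-a(2s-a)<1$. By (6), $(1-\nu)\tau\ge(1/\nu+s)/(1+\nu)\ge s>a$. Hence $\tau>R>r+r_{\rm eng}$, that is, $\kappa<-1$. $\triangle$

## IV. Full Information Phase

On the engagement surface, the point of the Apollonius circle farthest from the origin has radius $r_c=r_T+2\gamma$. Under the strategies of [1], both agents run to this point at full speed and meet there. The circle of radius $r_c$ about the origin is the *capture circle*.

If $\theta_D>\Theta(r)$, the intruder can breach whatever the defender does. This is clear if no detection occurs. Suppose detection occurs at time $t$ with offset $(-s,\pm y)$. If $t\le\tau(s)$, continuing with velocity $(-\nu,0)$ would bring the defender to $\mathbf e(s)$ or its mirror image at time $\tau(s)$. Then $\mathbf d$ would be in range of $s$, which it is not. Hence $t>\tau(s)$, and the intruder's radius lies between the two roots of (2). The interior of the Apollonius circle therefore meets the target, and the intruder gets there first.

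## V. Analysis of the Game

The defender starts at the origin and follows the policy of [1]. It engages as in Theorem 2 if $\theta_D\le\Theta(r)$, and otherwise returns to the origin.

By (1), $r_c\le R-1$, so Theorem 2 applies after every capture. Also by (1), $r_c\le\rho_T/\nu$, so a return is complete by the next arrival. Finally, $\Theta(0)=\pi$ because the origin is in range of $s=1$. The defender therefore wins with probability $1$ from the origin, and with probability $p^*=\Theta(r_c)/\pi$ from the capture circle.

**Corollary 2.** Assume (1) and the strategies above, and put $q=1-p^*$. The expected percentage of capture among the first $N$ intruders is
$$\mathrm{percentage}(N)=100\left(\frac1{1+q}+\frac{q\,\bigl(1-(-q)^N\bigr)}{N(1+q)^2}\right). \tag{8}$$
The realized percentage converges almost surely to $100/(2-p^*)$. $\triangle$

*Proof.* Let $w_n$ be the probability of winning game $n$. A game is lost exactly when the previous one was won and the new separation exceeds $\Theta(r_c)$. Thus $w_1=1$ and $w_{n+1}=1-qw_n$, so
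$$w_n=\frac{1-(-q)^n}{1+q}.$$
Averaging over $n\le N$ gives (8).

For the limit we use the renewal argument of [1]. If $q=0$, no breach occurs almost surely. Otherwise the gaps between breaches are independent and identically distributed, each consisting of one certain win and a geometric number of further games of mean $1/q$. By the strong law of large numbers, the fraction of breaches tends to $(1+1/q)^{-1}=q/(1+q)$. ∎

## VI. A Numerical Example

Take $r_T=5$, $\rho_A=1$, $\rho_T=20$, $\nu=4/5$ and $r=10$. These values satisfy (1) and $r\le R-1$. For $s=-1$, equation (3) gives $a=9$, $\tau=20$ and $\mathbf e=(10,0)$. Hence $\theta_{\max}(-1,10)=\pi$, and $s=-1$ is a maximizer.

A defender at $(-10,0)$ can be at $\mathbf e$ at time $20$ only by running along the axis at full speed. It then meets the radially moving intruder at time $175/9<20$, so it cannot arrive undetected. Sufficiency therefore fails for arbitrary points of the engagement surface, and even for arbitrary maximizers when $\Theta=\pi$. A tie-breaking rule such as the one in Theorem 2 is unavoidable.

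## VII. Conclusion

Under (1) and $r\le r_T+\rho_T-\rho_A$, the defender can reach the engagement surface undetected exactly when its angular separation is at most $\Theta(r)$. Up to reflection, one maximizing engagement point serves all such separations. Maximality enters the proof only through the two inequalities in (7), which allow either a direct path or a path through one waypoint. The capture percentages of [1] then follow from a scalar recursion.
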